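\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1. }}
\newcommand{\prt}[1]{\medskip\noindent{\it #1. }}

\title{Synchronized Traveling Salesmen in Almost Full Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronized traveling salesman problem of Pap and Varny\'u, each of $k$ agents tours all $n$ nodes of a graph in $T$ steps, and no two agents may crash. In a tree with $n\ge3$ this requires $T\ge 4k$. We show that this bound stays asymptotically tight when almost every node is occupied: there are arbitrarily large trees with $T=(4+o(1))k$ and only $n\exp(-\Omega(\sqrt{\ln n}))$ empty nodes.

We also prove a lower bound of the same form. For fixed $h>4$, an agency with $T\le hk$ in a tree leaves at least $n\exp(-(1+o(1))\sqrt{2\ln n\ln 2h})$ nodes empty, and our examples show that $\ln 2h$ is optimal here up to an absolute additive constant. We determine all limits of the pair $(n/k,\,T/n)$ in large trees. We also disprove the conjecture that the lower bound $2$ on the strength of an agency in a tree can be improved.
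\end{abstract}

\section{Introduction}

This paper asks how crowded a tree can be if every agent in it is to finish a traveling salesman tour in linear time.

The question arises from two results of Pap and Varny\'u \cite{PV}, who introduced the synchronized traveling salesman problem. The first is about speed. In a tree with at least three nodes, $k$ agents need a time horizon $T\ge4k$, and equality holds in a family of trees where about $4/7$ of the nodes are occupied. They deduce that the strength $\max\{n/k,T/n\}$ is at least $2$, and they conjecture that this can be improved. The second result is about space. If time is unlimited, then a tree that is not a star and has no node of degree $2$ admits $n-3$ agents.

One would expect speed and space to conflict. An agent can enter a leaf only if the leaf is empty, so a fast agency with few empty nodes needs a tree with few leaves. Such a tree consists mostly of long paths, on which agents cannot pass each other. We show that nevertheless $k=(1-o(1))n$ and $T=(4+o(1))n$ can hold together in suitable trees (Theorem \ref{upper}). For every fixed $h>4$, our lower bound and our examples with $T\le hk$ both give $n\exp(-\Theta(\sqrt{\ln n}))$ empty nodes, and the ratio of the two constants in the exponent tends to $1$ as $h$ grows (Theorem \ref{lower} and Corollary \ref{gamma}). It follows that $k\le n$, $T\ge2n-2$ and $T\ge4k$ are asymptotically the only restrictions on $n/k$ and $T/n$ that hold in all trees (Theorem \ref{region}). The simplest part of the construction, a comb, already refutes the conjecture (Theorem \ref{two}).

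Related work concerns pebble motion, where each agent has a single target. Kornhauser, Miller and Spirakis \cite{KMS} studied feasibility, and McManamon and Yu \cite{MY} study the time needed under the synchronous rules used here. That a long path requires many empty nodes is known from \cite{KMS} and from the ``stretch'' bounds of \cite{PV}; Claim \ref{path} is a version of this that takes time into account. Repeating one walk at delays of four steps is taken from \cite{PV}. Exchanging two agents at a branching node and then undoing the preparation is a standard device, see Luna and Bekris \cite{LB}. We also use odd-even transposition sort \cite{Knuth}, in a part that acts like the time-slot interchanger of a telephone exchange.

\section{Problem Setting}

We use the terminology of \cite{PV}. Let $G=(V,E)$ be a graph with $n$ nodes. {\bf Step} $t$ leads from time $t-1$ to time $t$. In a step, every agent either traverses an edge or {\bf parks}. Two agents {\bf crash} if they occupy one node at the same time, or traverse one edge in opposite directions in the same step.

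\begin{defn}
A {\bf feasible agency} with $k$ agents and {\bf time horizon} $T$ is a sequence of $T$ steps without a crash, in which each of the $k$ agents visits every node and ends where it started. We put $\alpha_1=n/k$ and $\alpha_2=T/n$. The {\bf strength} is $\alpha=\max\{\alpha_1,\alpha_2\}$.
\end{defn}

We regard an agency as repeating with period $T$. The following is the only result of \cite{PV} that we rely on.

\begin{thm}[Pap, Varny\'u \cite{PV}]\label{four}
Every feasible agency in a tree with $n\ge3$ nodes has $T\ge4k$. Consequently $\alpha\ge2$.
\end{thm}

\section{Empty nodes in trees}

\begin{thm}\label{lower}
If a feasible agency in a tree with $n\ge2$ nodes has $T\le hk$, then
$$n-k\ \ge\ \frac{n\,\exp\bigl(-\sqrt{2\ln n\,\ln 2h}\,\bigr)}{4h^2\,\lceil\sqrt{2\log_2n}\,\rceil}.$$
\end{thm}

Note that $h\ge1$, as $T\ge n\ge k$. Root the tree anywhere, and let $V_v$ consist of $v$ and its descendants. For $U\subseteq V$, let $\mu(U)$ be the average number of empty nodes of $U$ over the $T$ time units. Thus $\mu$ is additive and $\mu(V)=n-k$. Every agent enters every leaf, and the leaf is empty just before this happens. Since $V_v$ contains a leaf,
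\begin{equation}\label{leaf}
h\,\mu(V_v)\ge1\qquad\text{for all }v\in V.
\end{equation}

\begin{claim}\label{path}
Let $v_0,\dots,v_\ell$ be a path leading away from the root. For $i<\ell$ let $W_i=V_{v_i}-V_{v_{i+1}}-v_i$, and let $w=\sum_{i<\ell}|W_i|$. Then $\ell+w\le h\,(\mu(V_{v_0})+2w)$.
\end{claim}

\pf{Claim \ref{path}}
We may assume $\ell\ge1$. For each agent $a$ choose an interval $[t_a,t'_a]$ of length at most $T$ such that $a$ is in $v_0$ at time $t_a$, in $v_\ell$ at time $t'_a$, and in neither node in between. During this interval, define the \emph{rank} of $a$ as the number of agents in $V_{v_i}-v_i$, where $i$ is the largest index such that $a$ is in $V_{v_i}$.

Let $e(t)$ be the number of empty nodes of $V_{v_0}$ at time $t$. The rank of $a$ starts at $|V_{v_0}|-1-e(t_a)$ and ends at no more than $|V_{v_\ell}|-1$. So it drops by at least $\ell+w-e(t_a)$. The times $t_a$ are distinct modulo $T$. Hence the drops of all agents add up to at least $k(\ell+w)-T\mu(V_{v_0})$.

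Now consider one step of an agent within its interval.
\begin{itemize}
\item If it starts in $W_i$, its rank drops by at most $1$, because at most one agent moves into $v_i$.
\item If it moves from $v_i$ to $v_{i+1}$, then no agent leaves $V_{v_{i+1}}$, so its rank drops by at most $|W_i|$.
\item If it parks in $v_i$, its rank is unchanged. If it moves from $v_i$ into $W_i$, it adds itself to the count and at most one other agent is lost. If it moves from $v_i$ to $v_{i-1}$, every agent counted before is still counted. In these cases the rank does not drop.
\end{itemize}
Each node holds at most one agent, so the drops in any one step modulo $T$ add up to at most $2w$. Therefore $k(\ell+w)-T\mu(V_{v_0})\le2wT$. This proves Claim \ref{path}.

\medskip
Let $N(s)$ be the number of nodes $v$ with $|V_v|<s$.

\begin{claim}\label{scale}
For $s,R\ge1$ we have $N(Rs)\le2h\,\bigl(N(s)+R(n-k)\bigr)$.
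\end{claim}

\pf{Claim \ref{scale}}
Let $K=\{v: s\le|V_v|<Rs\}$. In the forest induced by $K$, whenever a node has at least two children, delete the edges to its children. This partitions $K$ into paths leading away from the root. By Claim \ref{path} and (\ref{leaf}), such a path has at most $2h\mu(V_{v_0})+(2h-1)w$ nodes. The sets $W_i$ of all these paths are pairwise disjoint, and all their nodes are counted by $N(s)$.

Suppose a node lies in $V_{v_0}$ for $m\ge1$ of the paths. These $m$ sets are nested. The smallest has at least $s$ nodes. Each of the others exceeds the next smaller one by at least $s$, because the top node of the smaller one has a sibling in $K$. Thus $ms<Rs$. Summing over the paths gives $|K|\le2hR(n-k)+(2h-1)N(s)$. This proves Claim \ref{scale}.

\pf{Theorem \ref{lower}}
Let $s_j=(2h)^{j(j+1)/2}$. We have $N(s_0)=0$, and Claim \ref{scale} with $R=(2h)^j$ gives by induction
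$$N(s_j)\le j\,(2h)^{j+1}(n-k).$$
For $j=\lceil\sqrt{2\ln n/\ln2h}\,\rceil$ we have $s_j>n$, so $N(s_j)=n$. Moreover $j\le\lceil\sqrt{2\log_2n}\,\rceil$ and $(2h)^{j+1}\le4h^2\exp(\sqrt{2\ln n\ln2h})$. This proves Theorem \ref{lower}.

\section{Pockets and combs}

\begin{thm}\label{two}
For every even $n\ge4$ there is a tree with $n$ nodes and a feasible agency in it with $k=n/2$ and $T=2n$. Hence the bound $\alpha\ge2$ for trees cannot be improved.
\end{thm}

We first set up the parts from which all our trees are assembled.

\begin{defn}
A {\bf branch} is a rooted tree with one more edge, its {\bf stem}, joining the root to an outside node that is not counted as a node of the branch. A {\bf motion} on a branch is a two-way infinite periodic sequence of steps, with no crash in the branch or on the stem, in which every agent enters by the stem, visits all nodes of the branch, and leaves by the stem. Periodicity refers to positions and moves, not to the names of the agents. The steps are divided into {\bf regular} steps, numbered consecutively by $\mathbb Z$, and {\bf service} steps, in which the stem is not used.
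\end{defn}

\begin{defn}
Let $h\ge4$ be an integer. An {\bf $h$-pocket} is a branch with a motion in which, for every $r$, an agent leaves in regular step $hr+1$ and an agent enters in regular step $hr+3$, and the stem is not used otherwise. The regular steps $hr+1,\dots,hr+h$ form {\bf round} $r$, and periods of pockets are measured in rounds. The {\bf overhead} is the average number of service steps per round.

If the agent entering in round $r$ leaves in round $\pi(r)$, we call $\pi$ the {\bf exit map}. If $\pi(r)=r+D$ for all $r$, the pocket is an {\bf $h$-queue of length} $D$, and its {\bf slack} is its number of nodes minus $D$.
\end{defn}

We use three conventions. First, we may introduce \emph{dummy} agents and delete them afterwards, since deleting agents creates no crash. Second, we may \emph{freeze} a branch, that is, let all its agents park. In particular a $4$-pocket becomes an $h$-pocket if it is frozen for $h-4$ regular steps at the end of each round. Third, when we assemble branches, we only schedule their regular steps. Whenever one of them is due for service steps, these are inserted while everything else is frozen. Overheads therefore add up, except that copies of one pocket which run in unison share their service steps and are counted once.

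\begin{claim}\label{close}
An $h$-queue of length $D$, with slack $\lambda$, overhead $\eta$ and a period dividing $D$, yields a feasible agency in a tree with $k=D$, $n=D+\lambda+1$ and $T=(h+\eta)D$.
\end{claim}

To prove this, add the outside node to the tree. The agent that leaves in step $hr+1$ parks there and enters again in step $hr+3$. There are $D$ agents. After $D$ rounds each has visited all nodes and, by periodicity, is back where it started.

\begin{claim}\label{series}
Three $h$-pockets with exit maps $\pi_1,\pi_2,\pi_3$, attached by their stems to a new root, form an $h$-pocket with exit map $\pi_3\circ\pi_2\circ\pi_1$.
\end{claim}

To prove this, let step $t$ of the new pocket be step $t-1$ of the first pocket, step $t$ of the second, and step $t+1$ of the third. In steps congruent to $3,2,1,0$ modulo $h$, an agent reaches the root from the stem, the first, the second and the third pocket, respectively. In the next step it moves on to the first, the second, the third pocket and the stem, respectively. No edge is used twice in a step, so there is no crash.

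\medskip\noindent{\bf Example 1.}
The \emph{comb} of length $D$ consists of a path $v_1,\dots,v_D$ with root $v_1$, and a leaf $z_i$ attached to $v_i$ for each $i<D$. We write $z_D=v_D$. The agent entering in round $0$ is in $v_i,z_i,v_i$ at times $3i,3i+1,3i+2$ for $i<D$, and in $v_D$ at time $3D$. It is then in $v_i$ at time $4D+1-i$ for $i=D,\dots,1$, and leaves in step $4D+1$. The agent entering in round $r$ does the same $4r$ steps later.

Count modulo $4$. For $i<D$, node $v_i$ is used at times $3i,3i+2,3i+1$, and edge $v_iz_i$ in steps $3i+1,3i+2$. Node $v_D$ is used at times $3D,3D+1$. Edge $v_iv_{i+1}$, or the stem if $i=0$, is used in steps $3i+3,3i+1$. In each case the residues are distinct, so there is no crash. The comb is thus a $4$-queue of length $D$ with slack $D-1$, overhead $0$ and period $1$.

\pf{Theorem \ref{two}}
Apply Claim \ref{close} to the comb of length $n/2$.

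\medskip
At the price of a small overhead, a comb can also reorder its agents. We call the pocket in the next claim a {\bf sorter}.

\begin{claim}\label{sorter}
There is an absolute constant $C$ with the following property. Let $q\ge2$ divide $P$, and let $c\ge1$. Let $\pi$ be a bijection of $\mathbb Z$ with $\pi(r+P)=\pi(r)+P$ and $|\pi(r)-r|\le cP$. Then for every integer $d\ge CcqP$ there is a $4$-pocket on a comb with $O(d)$ nodes that has exit map $\pi(r)+d$, period $P$ and overhead $O(1/q)$.
\end{claim}

\pf{Claim \ref{sorter}}
Call a $P$-periodic product of disjoint transpositions $(i,i+1)$ a \emph{layer}. By odd-even transposition sort \cite[Section 5.3.4]{Knuth}, a $P$-periodic permutation that preserves every interval $[jP,(j+1)P)$ is a product of $P$ layers. Our $\pi$ is such a permutation followed by a map $r\mapsto r+Pm(r)$, where $m$ is $P$-periodic and $|m|\le c+1$. The latter is a product of a shift and $O(c)$ maps of the same form with $m\in\{0,1\}$. Each of these is obtained by moving the elements with $m=1$ to the end of their interval, shifting by their number, and permuting within the intervals. A layer conjugated by a shift is a layer. Hence
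$$\pi(r)=\rho_\Lambda\circ\dots\circ\rho_1(r)+s$$
with $\Lambda=O(cP)$ layers $\rho_j$, and $|s|\le cP+\Lambda$.

Take the comb of length $D=d+s$. If $C$ is large, then $d/2\le D\le2d$ and $D>2q\Lambda$. Call the walk that starts in round $i$ in Example 1 \emph{walk $i$}. For each transposition $(i,i+1)$ of $\rho_j$, exchange the agents on walks $i$ and $i+1$ right after round $q(\lfloor i/q\rfloor+2j)$. Both walks are in the comb at that time. Transpositions with a common element are performed at different times, in the order of their layers. So the exit map is $\pi(r)+d$. It remains to perform the exchanges due after a given round in $O(1)$ service steps, in such a way that no agent misses a node.

At the end of a round, for $i<D$, node $v_i$ is occupied unless $i\equiv3\pmod4$, and $z_i$ is occupied exactly if $i\equiv1$. Node $z_D$ is occupied exactly if $D\equiv0$ or $1$. For $i<D$, send the agent in $v_i$ to $z_i$ if $i$ is even, and to $z_{\min(i+2,D)}$ if $i\equiv1$. After three steps all agents are in leaves. Now the agents in $z_i$ and $z_j$, where $0<j-i=O(1)$, can trade places in $O(1)$ steps. The first one waits in $v_{i-1}$ while the second walks to $z_i$. If $i=1$, the second one waits in $v_{j+1}$ instead.

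Walks $i$ and $i+1$ are within distance $4$ of each other, and an agent that changes between them skips at most four steps of the route. So, before the exchange, let both agents visit all nodes within distance $4$ of their positions at the end of the round, by trading places back and forth with the occupants of nearby leaves. All this takes place in a piece of the comb of bounded size, and each piece meets $O(1)$ others. Hence the exchanges can be done in $O(1)$ groups with disjoint pieces. Finally, undo the three preparatory steps. This proves Claim \ref{sorter}.

\section{Depots}

A pocket takes in and gives out agents alternately. We will also need a branch that takes in a long run of agents and later gives out a long run, and still spends only about four steps per agent. We build it in two stages.

\begin{claim}\label{half}
Let $q\ge2$, let $q^2$ divide $P$, and let $a$ be a positive integer with $P-2a\ge\max\{2,P/(5q)\}$. Let $I$ and $I'$ be disjoint sets of even residues modulo $4P$, each with $a$ elements in each of the classes $0$ and $2$ modulo $4$. Let $\tau:I\to I'$ be a bijection with $\tau(t)\equiv t+2\pmod4$.

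Then there is a branch with $O(q^3P)$ nodes and a motion with $4P$ regular steps and $O(P/q)$ service steps per period, in which agents enter exactly in the steps of $I$ and leave exactly in the steps of $I'$. The agent entering in step $t$ leaves in a step congruent to $\tau(t)$ modulo $4P$, at most $O(q^3)$ periods later.
\end{claim}

\pf{Claim \ref{half}}
A \emph{word} assigns one of the letters $\downarrow,\uparrow,0$ to each even residue modulo $4P$, so that each of the two classes modulo $4$ contains $a$ letters $\downarrow$ and $a$ letters $\uparrow$. Two words are \emph{compatible} if no position has $\downarrow$ in one and $\uparrow$ in the other. Let $w_0$ have $\downarrow$ on $I$ and $\uparrow$ on $I'$. Let $w^*$ have $\downarrow$ at $4i$ for $0\le i<a$ and at $4i+2$ for $a\le i<2a$, and $\uparrow$ two steps after each $\downarrow$.

There is a sequence $w_0,w_1,\dots,w_N=w^*$ with $1\le N=O(q)$ in which consecutive words are compatible. To see this, treat the two classes in parallel. In one move, carry the arrows standing on zeros of $w^*$ to those zeros of $w_0$ where $w^*$ has an arrow. What remains is to interchange at most $a$ pairs of opposite arrows. Any $\lfloor(P-2a)/2\rfloor$ pairs can be interchanged in two moves, by carrying them to zero positions and back.

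Take a path $x_1,\dots,x_{N+1}$ with root $x_1$. Let $e_0$ be the stem, and let $e_j=x_jx_{j+1}$. Edge $e_j$ is used only in even steps, as prescribed by $w_j$, where $\downarrow$ points towards $x_{N+1}$. An agent reaching $x_{N+1}$ parks and goes back two steps later. For $1\le j\le N$, compatibility means that in an even step at most one agent arrives at $x_j$ and at most one departs.

Attach two sorters $S_j^0,S_j^2$ to $x_j$, for $1\le j\le N$. For $t\equiv i\pmod4$, an agent arriving at $x_j$ in step $t$ enters $S_j^i$ in step $t+1$, and an agent departing in step $t$ has left $S_j^i$ in step $t-1$. Dummies enter and leave in the rounds where no agent does. In an odd step one sorter gives out and the other takes in, so there is no crash at $x_j$. Apply Claim \ref{sorter} with $c=1$, with $q^2$ in place of $q$, and with $d=O(q^2P)$ a multiple of $P$. Then a sorter can permute its rounds modulo $P$ in any way we like. We let it match downward arrivals to downward departures, upward arrivals to upward departures, and dummies to dummies.

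An agent that enters in class $i$ goes down through all the $S_j^i$, changes class in $x_{N+1}$, and comes up through all the other sorters. So it visits every node. The upward matchings of $S_1^0$ and $S_1^2$ can be chosen to produce $\tau$. There are $O(q)$ sorters, each with $O(q^2P)$ nodes, delay $O(q^2P)$ and overhead $O(1/q^2)$. This proves Claim \ref{half}.

\medskip
We call the branch in the next claim a {\bf depot}.

\begin{claim}\label{depot}
Let $q\ge3$, let $4q^3$ divide $B$, and let $b=B/q$. Consider a period of six blocks $0,\dots,5$ of $4B+b$ regular steps each. Let $I$ consist of the first $3B$ steps of blocks $1$ and $2$, and $I'$ of the last $3B$ steps of blocks $3$ and $4$. Let $\tau:I\to I'$ be a bijection with $\tau(t)\equiv t+3\pmod4$.

Then there is a branch with $O(q^3B)$ nodes and a motion with this period and $O(b)$ service steps per period, in which agents enter exactly in the steps of $I$ and leave exactly in the steps of $I'$. The agent entering in step $t$ leaves in step $\tau(t)$ of a period that is at most $O(q^3)$ periods later.
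\end{claim}

\pf{Claim \ref{depot}}
Attach two branches $Z,Z'$ from Claim \ref{half} to a root $y$, with the clock of $Z'$ shifted by one. Thus the stem of $Z$ is used in even steps and the stem of $Z'$ in odd steps. Every agent that arrives at $y$ will move on in the next step.

Choose twelve windows of $B$ consecutive steps, four in each of the blocks $0$ and $5$ and one in each other block. As $b\ge36$, we can leave at least four unused steps between any window and the other windows, $I$ and $I'$. In six of the windows, an agent moves from $Z$ to $y$ in every even step and goes on to $Z'$. In the other six, an agent moves from $Z'$ to $y$ in every odd step and goes on to $Z$. Call these steps \emph{transfers}. Each class modulo $4$ contains $3B/2$ transfers and $3B/2$ steps of $I$. So there is a bijection $\kappa$ from $I$ to the transfers with $\kappa(t)\equiv t+3\pmod4$.

The agent entering in step $t$ goes in step $t+1$ into $Z$ or $Z'$, according to parity. It comes out in step $\kappa(t)$, enters the other branch in step $\kappa(t)+1$, comes out in step $\tau(t)-1$, and leaves in step $\tau(t)$, all modulo the period. Both stays last $2$ steps modulo $4$. So Claim \ref{half} supplies $Z$ and $Z'$, with $a=3B$ and $P=6B+3b/2$. The unused steps keep the different uses of $y$ apart, so there is no crash. This proves Claim \ref{depot}.

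\section{Trees with $k=(1-o(1))n$}

\begin{thm}\label{upper}
Fix an integer $p\ge1$ and let $g=1+p/3$. There are arbitrarily large trees of maximum degree $4$ with feasible agencies such that
$$T=(3p+1+o(1))\,k\qquad\text{and}\qquad n-k\le n\,\exp\left(-\ln g\,\sqrt{\frac{2\ln n}{\ln g+14}}\,\right).$$
\end{thm}

Throughout this section $\sigma=3p$ and $h=\sigma+1$, and implied constants depend only on $p$. The main case is $p=1$, $h=4$.

We hang many queues on a long path. The path is almost full of agents, and they move back and forth between two depots at its ends. This multiplies the number of agents by about $g$, while the few new empty nodes are shared by the whole path. Then we iterate. For this to work, every agent must pass through every queue exactly once, since repeated visits would multiply $T/k$ by a constant at every level. The following claim is the inductive step.

\begin{claim}\label{line}
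Let $q$ be sufficiently large in terms of $p$, and let $4q^3$ divide $B$. Let $X$ and $Y$ be $h$-queues of lengths $5B$ and $4B$, with periods dividing $B$, overheads $\eta_X,\eta_Y$ and slacks $\lambda_X,\lambda_Y$. Then for every $D\ge q^5B$ there is an $h$-queue of length $D$ with period $6\,\sigma!\,B$, overhead at most $\eta_X+\eta_Y+O(1/q)$, and slack at most
$$\frac{D}{(9+\sigma)B}\bigl(\lambda_X+\lambda_Y+O(1)\bigr)+O(q^4B).$$
\end{claim}

We need a simple fact about one-way traffic.

\begin{claim}\label{fifo}
Suppose that agent $i$ is to enter a path of $\ell$ nodes at one end in step $s_i$, and to leave at the other end in step $t_i$. If both sequences are strictly increasing and $s_i+\ell\le t_i\le s_{i+\ell}$ whenever these terms are defined, then this can be done without a crash.
\end{claim}

To prove this, number the nodes $1,\dots,\ell$. For $s_i\le t<t_i$, place agent $i$ at time $t$ in node
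$$\min\bigl\{\,t-s_i+1,\ \ \ell-|\{j<i:t_j>t\}|\,\bigr\}.$$
This is $1$ at time $s_i$ and $\ell$ at time $t_i-1$. Both terms grow by $0$ or $1$ in a step, and both are strictly smaller for a later agent that is also on the path.

\pf{Claim \ref{line}}

\prt{The tree}
Let $M\ge3$, to be chosen later, and let $\ell_0=4h\sigma$. A \emph{segment} is a path of $\sigma B$ nodes. A \emph{station} is a path of $\ell_0+2$ nodes. Its left end is an \emph{$X$-port}, to which a copy of $X$ is attached, and its right end is a \emph{$Y$-port}, to which a copy of $Y$ is attached. Join in a row, from left to right,
$$\text{depot, segment, station }1,\text{ segment},\ \dots,\ \text{station }M,\text{ segment, depot}.$$
Each depot is joined by its stem. We first describe a closed system on this tree, and give it a stem afterwards.

\prt{Trains}
Let $b=B/q$. Time is divided into blocks of $\beta=hB+b$ steps. The \emph{phase} of a block is its number modulo $6$. A \emph{train} is a row of $\sigma B$ seats, and between blocks each segment is filled by one train. The seats in one residue class modulo $\sigma$ form a \emph{track}, and the $B$ agents on a track form a \emph{batch}. In phases $0,1,2$ all trains move one segment to the right, and in phases $3,4,5$ one segment to the left. We number them so that in phases $0,\dots,5$ train $j$ passes stations
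$$j,\quad j+1,\quad j+2,\quad j+2,\quad j+1,\quad j.$$

Every queue runs $B$ rounds per block. When a train passes a port, one batch gets off into the queue, and the batch that leaves the queue boards the same track. Thus a batch that gets off at an $X$-port boards again five blocks later, and one that gets off at a $Y$-port boards again four blocks later. The individual steps are scheduled below. The rule for getting off is this.
\begin{itemize}
\item A batch that boards at an $X$-port gets off at a $Y$-port in the next block.
\item A batch that boards at a $Y$-port gets off at an $X$-port in the next block, unless it boarded in phase $2$ or $5$. In that case it gets off at an $X$-port four blocks later.
\end{itemize}
Under this rule, exactly one batch gets off at each port in each block. Between blocks, each train carries three batches under the rule: the two that have just boarded, and the one that boarded at a $Y$-port in the last earlier block of phase $2$ or $5$. We call them \emph{active}.

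If $p>1$, then each of the trains $1,\dots,M-2$ also carries $p-1$ triples of \emph{waiting} batches. At the end of every phase $5$ its active triple starts to wait, and the triple that has waited longest resumes its rides. This only prolongs the interrupted rides by $6(p-1)$ blocks. On the trains $-1,0,M-1,M$, the other tracks hold dummies. Trains $-2$ and $M+1$ pass no station and hold only dummies.

\prt{Routes}
Imagine for a moment that the row of stations is infinite in both directions. A batch that boards at the $X$-port of station $c$ in phase $1$ makes the following rides.
\begin{center}
\begin{tabular}{ccc|ccc}
\multicolumn{3}{c|}{boards}&\multicolumn{3}{c}{gets off}\\
port&station&phase&port&station&phase\\\hline
$X$&$c$&1&$Y$&$c+1$&2\\
$Y$&$c+1$&0&$X$&$c+2$&1\\
$X$&$c+2$&0&$Y$&$c+3$&1\\
$Y$&$c+3$&5&$X$&$c+5$&3\\
$X$&$c+5$&2&$Y$&$c+5$&3\\
$Y$&$c+5$&1&$X$&$c+6$&2
\end{tabular}
\end{center}
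It then boards in phase $1$ again, and the table repeats with $c+6$ in place of $c$. Call this route $R_c$, with $c$ taken modulo $6$. Adding $3$ to all phases and replacing each $c+i$ by $c-i$ gives a leftward route $L_c$. Every combination of port, station and boarding phase belongs to exactly one of these twelve routes. Modulo $6$, the stations at which $R_c$ and $L_{c+3}$ use the two queues are
\begin{center}
\begin{tabular}{c|cc}
&queue $X$&queue $Y$\\\hline
$R_c$&$c,\ c+2,\ c+5$&$c+1,\ c+3,\ c+5$\\
$L_{c+3}$&$c+1,\ c+3,\ c+4$&$c,\ c+2,\ c+4$
\end{tabular}
\end{center}
So \emph{$R_c$ and $L_{c+3}$ together pass through every queue exactly once}.

\prt{The two ends}
Return to the finite row. Train $M$ runs into the right depot in phase $1$, and train $M-1$ in phase $2$. Their six active batches are exactly those whose rides lead from a station at most $M$ to a station beyond $M$. There is one on each route $R_c$. In phases $3$ and $4$ the two trains must come back with the batches whose rides cross in the other direction, one on each route $L_c$. We give these fixed tracks.

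Ignoring dummies, a batch uses every third of $3B$ consecutive entries or exits of the depot, so it uses $B/4$ of them in each class modulo $4$. Therefore we can choose $\tau$ in Claim \ref{depot} so that the batch arriving on $R_c$ leaves on $L_{c+3}$. Symmetrically the left depot, whose clock is shifted by three blocks, turns $L_{c+3}$ into $R_c$. Now every agent makes round trips, and a round trip passes exactly once through each queue and each depot. In particular it visits every node.

\prt{The steps of a block}
We describe a rightward block; leftward blocks are symmetric. Number its steps $1,\dots,\beta$, and number the seats $0,\dots,\sigma B-1$ from the front. In every station, the first port that the train meets has starting step $\theta_1=h+1$, and the second has starting step $\theta_2=\theta_1+\ell_0+2h+1$. Since $q$ is large, $\theta_2+h\le b$.

Consider a port with starting step $\theta$ that acts on track $u$, where $0\le u<\sigma$. Its queue runs $B$ rounds in steps $\theta,\dots,\theta+hB-1$ and is frozen otherwise. The agent in seat $i$ reaches the port in step
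$$\theta+1+(i-u)+\lfloor(i-u)/\sigma\rfloor .$$
These steps are distinct, and they avoid the steps $\theta+hr$ in which an agent reaches the port from the queue. Every agent moves on in the next step. The agent in seat $\sigma r+u$ enters the queue, in step $\theta+hr+2$ as required. Its seat is taken by the agent that came out in step $\theta+hr$. So there is no crash at the port, and the seats keep their order. Both the arriving and the departing occupant of seat $i$ are in the port at a time within $h$ of $\theta+hi/\sigma$.

Claim \ref{fifo} applies to the $\ell_0$ nodes between the two ports, because there
$$t_i-s_i\ge\theta_2-\theta_1-1-2h=\ell_0,\qquad s_{i+\ell_0}-t_i\ge\frac{h\ell_0}{\sigma}-\ell_0-4h=0.$$

A train that runs into a depot leaves its segment in the first $\sigma B$ steps of the block, and its dummies disappear. The depot performs its first $3B$ steps when the real agents arrive, and its other $B+b$ steps at the end of the block. Symmetrically, a train from a depot enters its segment in the last $\sigma B$ steps. In blocks without real traffic on its stem, the depot performs its $4B+b$ steps at the start. It is frozen at all other times.

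Finally consider a segment, with $\ell=\sigma B$. In all cases seat $i$ of the old train leaves in a step $t_i\ge i+1$, and seat $i$ of the new train enters in a step $s'_i$ with $t_i\le s'_i\le\beta-\ell+i+1$. This follows from $\theta_1=h+1$, $\theta_2-\theta_1\ge2h$ and $\theta_2+h\le b$. Regard the old train as having entered in steps $i-\ell+1$, and the new train as leaving in steps $\beta+i+1$. Then Claim \ref{fifo} applies, and the segment is filled by the old train at time $0$ and by the new train at time $\beta$.

Thus there is no crash. All copies of $X$ run in unison, and so do all copies of $Y$. Every six blocks, the roles of the tracks of a train undergo a fixed permutation. So the system repeats after $6\,\sigma!$ blocks.

\prt{Adding a stem}
Remove the copy of $X$ at station $1$, and use its stem as the stem of the rest. Agents enter when that copy would have given them out, and leave when it would have taken them in. Each stays for one round trip. Declare the $hB$ steps per block in which the copies of $X$ run to be regular, and all others to be service steps.

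On the clock of $X$, agents now enter in steps $hr+1$ and leave in steps $hr+3$. If $h=4$, adding $2$ to the step numbers gives a $4$-pocket. If $h\ge7$, add $3$ to the step numbers and put a new root on the stem. An agent enters the new root in step $hr+3$ and moves on in step $hr+4$. The leaving agent reaches it in step $hr+6$ and parks there until it leaves in step $h(r+1)+1$. In both cases we get an $h$-pocket with period $6\,\sigma!\,B$ and overhead at most $\eta_X+\eta_Y+O(1/q)$. Let $\pi_0$ be its exit map.

\prt{Restoring the order}
The six rides of the table and the six stays in queues take $9+27=36$ blocks, apart from waiting. One of these six rides contains the end of a phase $5$, and so do two of the corresponding six rides of $L_c$. Hence six stations contribute $72+18(p-1)=6(9+\sigma)$ blocks to a round trip. The two ends contribute $O(q^3)$ blocks. With $m=(9+\sigma)BM$ we get
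$$\pi_0(r)=r+m+O(q^3B),$$
where the implied constant does not depend on $M$.

By Claim \ref{sorter}, there is a $d_0=O(q^4B)$, independent of $M$, such that for each $d\ge d_0$ some sorter has exit map $\pi_0^{-1}(r)+m+d$, period $6\,\sigma!\,B$ and overhead $O(1/q)$. Choose $M$ as large as possible subject to $m+d_0+1\le D$, and let $d=D-m-1$. Then $M\ge3$ and $d=O(q^4B)$. By Claim \ref{series}, our pocket, this sorter and a comb of length $1$ together form an $h$-queue of length $D$. Its number of nodes is
$$M\bigl(9B+\lambda_X+\lambda_Y+\sigma B+\ell_0+2\bigr)+O(q^4B)=m+M\bigl(\lambda_X+\lambda_Y+O(1)\bigr)+O(q^4B).$$
As $m\le D$, this proves Claim \ref{line}.

\pf{Theorem \ref{upper}}
Let $J$ be large, and put
$$q=4^J,\qquad B_1=4q^3,\qquad B_{j+1}=6\,\sigma!\,q^5\lceil g^j\rceil B_j .$$
Let $C_1$ be the constant in the overhead term $O(1/q)$ of Claim \ref{line}. We show the following for $j=0,\dots,J$.
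\begin{quote}
$(*)$ For every $D\ge B_{j+1}$ there is an $h$-queue of length $D$ with a period dividing $B_{j+1}$, overhead at most $(2^j-1)C_1/q$, and slack at most $(j+1)g^{-j}D$.
\end{quote}
For $j=0$ take a comb. For $j\ge1$ apply Claim \ref{line} with $B=B_j$ to queues given by $(*)$ for $j-1$. The period and the overhead are as required. Since $9/(9+\sigma)=1/g$ and $B_j\ge qg^{j-1}$, the slack divided by $D$ is at most
$$jg^{-j}+O(1/B_j)+O(q^4B_j/B_{j+1})=jg^{-j}+O(g^{-j}/q)\le(j+1)g^{-j}.$$

Now apply Claim \ref{close} with $j=J$ and $k=D=B_{J+1}$. We get
$$T=(h+O(2^{-J}))\,k,\qquad n-k\le(J+2)\,g^{-J}k .$$
No part of the construction has a node of degree more than $4$. Finally,
$$\ln n=\ln B_{J+1}+o(1)=\tfrac12J^2(\ln g+10\ln4)+O(J).$$
Since $10\ln4<14$, for large $J$ we have $J\ln g-\ln(J+2)\ge\ln g\,\sqrt{2\ln n/(\ln g+14)}$. This proves Theorem \ref{upper}.

\section{The range of the parameters}

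For a real $h>4$, let
$$\gamma(h)=\limsup_{n\to\infty}\ \frac{1}{2\ln n}\left(\ln\frac{n}{n-k}\right)^2,$$
where the limit superior is taken over all feasible agencies with $T\le hk$ in trees with $n$ nodes.

\begin{cor}\label{gamma}
For every $h>4$ we have $\max\{0,\ \ln h-17\}<\gamma(h)\le\ln h+\ln2$.
\end{cor}

The upper bound is Theorem \ref{lower}. For the lower bound, apply Theorem \ref{upper} with the largest $p$ such that $3p+1<h$. Then $g>h/9$, and $\gamma(h)\ge(\ln g)^2/(\ln g+14)>\max\{0,\ln g-14\}$.

\begin{thm}\label{region}
A pair $(x,y)$ of real numbers is the limit of $(\alpha_1,\alpha_2)$ for a sequence of feasible agencies in trees with $n\to\infty$ if and only if $x\ge1$, $y\ge2$ and $xy\ge4$.
\end{thm}

\pf{Theorem \ref{region}}
The conditions are necessary by $k\le n$, $T\ge2n-2$ and Theorem \ref{four}.

For the converse, fix positive integers $a,a'$, take $p=1$, and write $B=B_{J+1}$. By Claim \ref{series}, combine a queue of length $aB$ given by $(*)$ for $j=J$ with combs of lengths $a'B-1$ and $1$. As $J\to\infty$, Claim \ref{close} gives agencies with
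$$k=(a+a')B,\qquad n=(a+2a'+o(1))B,\qquad T=(4+o(1))k.$$
The ratios $(a+2a')/(a+a')$ are dense in $[1,2]$, and the set of limits is closed. So it contains $(x,4/x)$ for all $1\le x\le2$. Deleting agents increases $\alpha_1$ alone, and adding steps in which everyone parks increases $\alpha_2$ alone. This gives all the remaining pairs, and proves Theorem \ref{region}.

\medskip
We leave open the exact value of $\gamma(h)$, and whether $k=(1-o(1))n$ is possible in trees with $T=4k$ exactly.

\end{document}
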